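# Genericity Thresholds for Sequential Optimality Conditions in Nonlinear Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**
The sequential optimality conditions AKKT, TAKKT and CAKKT are strictly stronger than Fritz John's condition. The regularity conditions under which they imply KKT are strictly weaker than Robinson's constraint qualification. We ask how many parameters a family of smooth constraints needs before these improvements survive perturbation of the family. For every symmetric cone and every number $n$ of variables, CAKKT first improves on Fritz John's condition with two parameters. For AKKT and TAKKT, the exact number is the least value of $2\dim/\operatorname{rank}$ over the irreducible components of the cone. This is $m$ for the second-order cone of dimension $m\ge2$, and $m+1$ for positive semidefinite matrices of order $m$. For a fixed cone of rank at least two and $n\to\infty$, each of the three regularity conditions first improves on Robinson's with $n^5/120+O(n^4)$ parameters.

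**Keywords** Symmetric cones · Second-order cones · Sequential optimality conditions · Constraint qualifications · Genericity

## 1 Introduction

*Nonlinear symmetric cone programming* (NSCP) is the minimization of a function of $n$ variables subject to $G(x)\in\mathcal K$, where $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra $\mathcal E$. It includes inequality constrained *nonlinear programming* (NLP), *nonlinear second-order cone programming* (NSOCP) and *nonlinear semidefinite programming* (NSDP).

Sequential optimality conditions hold at all local minimizers and describe the limit points of many algorithms. The *Approximate-KKT* (AKKT) and *Complementary-AKKT* (CAKKT) conditions of NLP [4, 8] were carried over to NSDP in [1, 5], where *Trace-AKKT* (TAKKT) also appeared. Andreani, Fukuda, Haeser, Santos and Secchin [2] extended all three to NSCP; see also [3]. Two facts support their use. They are strictly stronger than Fritz John's condition, and they imply KKT under *constraint qualifications* (CQs) strictly weaker than Robinson's. The weakest such CQs are called AKKT-, TAKKT- and CAKKT-*regularity* [2, 5–7].

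Both facts rest on examples, and we ask how degenerate such examples must be. We measure this by the *threshold* of a phenomenon: the least $p$ such that it occurs in every family from some nonempty open set of smooth $p$-parameter families of constraints.

Our first result determines the thresholds at which the three conditions can reject a Fritz John point. Let $\mathcal E^1,\dots,\mathcal E^\ell$ be the simple components of $\mathcal E$. For every $n\geq1$, the threshold is $2$ for CAKKT, whereas for AKKT and TAKKT it is

$$\gamma:=\min_{1\le j\le \ell}\frac{2\dim\mathcal E^j}{\operatorname{rank}\mathcal E^j}.$$

Thus, on the second-order cone of dimension $m\ge 2$, AKKT and TAKKT coincide with Fritz John's condition throughout a generic family with fewer than $m$ parameters. Measuring complementarity by the Jordan product removes this dependence on the cone.

Our second result concerns the CQs. Suppose that $\operatorname{rank}\mathcal E\ge2$ and $n\ge N:=\dim\mathcal E$. For each of the three regularity conditions, the threshold $p^*$ at which it can hold without Robinson's CQ satisfies

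$$\binom{n-N+5}{5}<p^*\le\binom{n+4}{5}+N\binom{n+4}{4}.$$

For a fixed cone, both bounds are $n^5/120+O(n^4)$. To our knowledge this is new even in NLP, where AKKT-regularity is the cone-continuity property of [6]. With ten inequalities in one hundred variables, that property is equivalent to the Mangasarian–Fromovitz CQ throughout generic families with fifty million parameters. These results allow every constraint to be perturbed, so they do not apply to families required to keep a special structure, such as linearity.

The generic validity of classical CQs for a single problem is well known [11, 12, 17]. Jongen, Jonker and Twilt [16] described generic one-parameter families in NLP. The closest work is that of Hamada, Hayano and Teramoto [14, 15]. They classify the NLP constraints arising in generic families with at most four parameters, and decide which satisfy the linear independence, Mangasarian–Fromovitz, Abadie and Guignard CQs. Conic constraints and sequential conditions lie outside that study. Our proofs need no classification, so the number of parameters is unrestricted.

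Section 2 collects facts on symmetric cones. Section 3 defines the thresholds and proves the first result, and Sect. 4 proves the second. Section 5 draws consequences for NSOCP and the augmented Lagrangian method, and Sect. 6 concludes.

Throughout, *smooth* means $C^\infty$. We write $JG(x)$ for the Jacobian of $G$, $A^*$ for the adjoint of $A$, and $\Pi_V$ for the projection onto $V$. The symbol $\asymp$ denotes equality up to positive constant factors. The space of polynomial maps $\mathbb R^n\to\mathcal E$ of degree at most $k$ is $\mathcal P_k$. The *$k$-jet* of $G$ at $x$ is the Taylor polynomial $j^kG(x)\in\mathcal P_k$ of $G(x+\cdot)$. For semialgebraic sets and their dimension, see [10].

## 2 Symmetric Cones and Their Rank Strata

Let $e$ be the identity of $\mathcal E$, and put $L(u)v:=u\circ v$. We use the inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$. Any other admissible choice only rescales the simple components of the multipliers.

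The *support* $c(\sigma)$ of $\sigma\in\mathcal K$ is the sum of the idempotents with positive eigenvalue in its spectral decomposition. Fix $\sigma\ne0$ and let $c=c(\sigma)$. The eigenspaces of $L(c)$ give the Peirce decomposition $\mathcal E=\mathcal E_1\oplus\mathcal E_{1/2}\oplus\mathcal E_0$. We write $u=u_1+u_{1/2}+u_0$ accordingly, and $\mathcal E_i(\sigma)$ when $\sigma$ must be specified.

**Proposition 2.1** ([13, Chapter IV]) *The following statements hold.*

(i) *The set $\mathcal K\cap\mathcal E_1$ is a face of $\mathcal K$ with $\sigma$ in its relative interior. The operator $L(\sigma)$ vanishes on $\mathcal E_0$. Its eigenvalues on $\mathcal E_1\oplus\mathcal E_{1/2}$ lie between half the least positive eigenvalue of $\sigma$ and the largest one.*

(ii) *For $\tau\in\mathcal E_1$ and $h\in\mathcal E_0$, the operators $L(\tau)$ and $L(h)$ commute and preserve $\mathcal E_{1/2}$. For $z\in\mathcal E_{1/2}$, we have $z^2\in\mathcal E_1\oplus\mathcal E_0$ and $\langle e-c,z^2\rangle=\|z\|^2/2$.*

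(iii) *If $u\in\mathcal K$ and $\langle u,\sigma\rangle=0$, then $u\in\mathcal E_0$. If $u\in\mathcal E_0$ and $u+\sigma\in\operatorname{int}\mathcal K$, then $u\in\mathcal K$ and $\mathcal K\cap u^\perp=\mathcal K\cap\mathcal E_1$.*

Block Gaussian elimination has the following counterpart, called the Frobenius transformation.

**Proposition 2.2** ([13, Section VI.3]) *For each $z\in\mathcal E_{1/2}$ there is a linear automorphism $\Gamma_z$ of $\mathcal K$ that preserves the rank in each simple component, fixes $\mathcal E_0$ pointwise, and satisfies*

$$\langle u,\Gamma_z\tau\rangle=\langle u_1,\tau\rangle+2\langle u_{1/2}+u_0\circ z,\ \tau\circ z\rangle\qquad(u\in\mathcal E,\ \tau\in\mathcal E_1).\tag{1}$$

Let $\mathcal M(\sigma)$ be the set of elements of $\mathcal K$ having the same rank as $\sigma$ in every simple component. There are finitely many such *strata*, and they are semialgebraic. By (1), the map

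$$(\tau,z,h)\mapsto\Gamma_z\tau+h=\Gamma_z(\tau+h),\qquad(\tau,z,h)\in\mathcal E_1\times\mathcal E_{1/2}\times\mathcal E_0,\tag{2}$$

is a local diffeomorphism at $(\sigma,0,0)$. Near that point, its value lies in $\mathcal K$ exactly when $h\in\mathcal K$, and in $\mathcal M(\sigma)$ exactly when $h=0$.

Hence $\mathcal M(\sigma)$ is a manifold, parametrized near $\sigma$ by $(\tau,z)\mapsto\Gamma_z\tau$. Its tangent space at $\sigma$ is $\mathcal T_\sigma:=\mathcal E_1\oplus\mathcal E_{1/2}$. Proposition 2.1(i) gives

$$\|u\circ\sigma'\|\asymp\|\Pi_{\mathcal T_{\sigma'}}u\|,\tag{3}$$

uniformly for $u\in\mathcal E$ and $\sigma'\in\mathcal M(\sigma)$ near $\sigma$.

Put $\nu(\sigma):=\dim\mathcal M(\sigma)$. This number is smallest at a primitive idempotent. A simple algebra of rank $r$ and Peirce constant $\delta$ has dimension $r+r(r-1)\delta/2$, and its primitive idempotents have $\nu=1+(r-1)\delta$. Therefore

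$$\gamma=1+\min_{0\ne\sigma\in\mathcal K}\nu(\sigma).\tag{4}$$

## 3 Nonlinear Symmetric Cone Programming

We consider

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ F(x)\quad\text{subject to}\quad G(x)\in\mathcal K,\tag{NSCP}$$

with $F$ continuously differentiable and $G$ smooth. A feasible point $x^*$ is a KKT point if $\nabla F(x^*)=JG(x^*)^*\sigma$ for some $\sigma\in\mathcal K\cap G(x^*)^\perp$.

A *singular multiplier* at a feasible point $x^*$ is a nonzero $\sigma\in\mathcal K\cap G(x^*)^\perp$ with $JG(x^*)^*\sigma=0$. One exists exactly when Robinson's CQ fails, and we then call $x^*$ *singular*. Fritz John's condition says that $x^*$ is a KKT point or is singular.

**Definition 3.1** ([2]) Let $x^*$ be feasible, and consider sequences with

$$x^k\to x^*,\qquad\sigma^k\in\mathcal K,\qquad JG(x^k)^*\sigma^k\to\nabla F(x^*).\tag{5}$$

The point $x^*$ satisfies one of the conditions below if such sequences exist with the stated property.

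- *AKKT*: for suitable spectral decompositions, $c_i(\sigma^k)\to c_i(G(x^*))$ for all $i$, and $\lambda_i(\sigma^k)=0$ for large $k$ whenever $\lambda_i(G(x^*))>0$.
- *TAKKT*: $\langle G(x^k),\sigma^k\rangle\to0$.
- *CAKKT*: $G(x^k)\circ\sigma^k\to0$.

If X is one of these conditions, $x^*$ is *X-regular* when X implies KKT at $x^*$ for every objective.

Each condition is implied by KKT. Each implies Fritz John's condition, by the normalization argument of [2, Theorem 3.3]. Part (ii) of the next lemma is known for NLP, NSOCP and NSDP [1, 2, 8].

**Lemma 3.1** (i) *AKKT holds at a feasible point $x^*$ if and only if some sequences satisfy* (5) *and*

$$\langle G(x^*),c(\sigma^k)\rangle\to0.\tag{6}$$

(ii) *At a CAKKT point, the CAKKT sequences can be chosen to satisfy* (6). *Hence CAKKT implies both AKKT and TAKKT.*

*Proof* (i) AKKT sequences clearly satisfy (6). Conversely, pass to a subsequence along which the $\sigma^k$ have constant ranks in the simple components and their Jordan frames converge. Then $c(\sigma^k)\to c$, with $\langle G(x^*),c\rangle=0$.

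The automorphism group of a simple algebra is compact and transitive on Jordan frames [13, Theorem IV.2.5]. So there are algebra automorphisms $A_k$ with $A_kc=c(\sigma^k)$, and we may assume $A_k\to A$. Replacing $A_k$ by $A_kA^{-1}$, we may assume that $A$ is the identity.

Take a Jordan frame of $G(x^*)$ in $\mathcal E_0(c)$, and use its image under $A_k$ for the zero eigenvalues of $\sigma^k$. The resulting frames have the required property.

(ii) Along a subsequence, each eigenvalue of $\sigma^k$ either tends to zero or stays above some $\varepsilon>0$. Replace those of the first kind by zero. This changes $\sigma^k$ by $o(1)$, so the CAKKT limits are preserved. Now $L(\sigma^k)\succeq\varepsilon L(c(\sigma^k))\succeq0$, and these operators commute. Thus $G(x^k)\circ c(\sigma^k)\to0$, which gives (6). TAKKT follows from CAKKT by taking traces. □

### 3.1 Thresholds

A *$p$-parameter family* is a smooth map $(x,\theta)\mapsto G_\theta(x)$ from $\mathbb R^n\times\mathbb R^p$ to $\mathcal E$. Families carry the topology of uniform convergence of each derivative on compact sets.

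**Definition 3.2** Consider a property that a constraint map may have at a point.

- It is *avoidable* with $p$ parameters if, for some $k$, the following holds. For every $p$-parameter family and Lebesgue almost every $Q\in\mathcal P_k$, none of the maps $G_\theta+Q$ has the property at any point.
- It is *persistent* with $p$ parameters if each family in some nonempty open set of $p$-parameter families has a member with the property at some point.

Its *threshold* is the least $p$ for which it is persistent.

The two notions exclude each other, since $Q$ can be taken arbitrarily small. We use an elementary form of Thom's transversality theorem.

**Lemma 3.2** *Suppose that whenever a map has a given property at a point, its $k$-jet there lies in a fixed semialgebraic set $\Sigma\subset\mathcal P_k$ of codimension at least $n+1+\kappa$. Then the property is avoidable with $p\le\kappa$ parameters, by perturbations in $\mathcal P_k$.*

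*Proof* If $j^k(G_\theta+Q)(x)=T\in\Sigma$, then $Q=(T-j^kG_\theta(x))(\cdot-x)$ is a smooth function of $(x,\theta,T)$. These triples form finitely many manifolds of dimension at most $n+p+\dim\Sigma<\dim\mathcal P_k$. Their images have measure zero. □

For $\hat\sigma\in\mathcal K$ of trace one and $k\ge1$, define

$$\mathcal P_k(\hat\sigma):=\{T\in\mathcal P_k\mid T(0)\in\mathcal E_0(\hat\sigma),\ JT(0)^*\hat\sigma=0\}.$$

This subspace has codimension $n+\nu(\hat\sigma)$, and it contains all jets with singular multiplier $\hat\sigma$. The elements of trace one in $\mathcal M(\hat\sigma)$ form a manifold of dimension $\nu(\hat\sigma)-1$. Taking unions over $\hat\sigma$ gives the following rule.

**Counting rule.** *The jets at singular points lie in a semialgebraic set of codimension at least $n+1$. If a further semialgebraic condition on $(\hat\sigma,T)$ has codimension at least $\kappa$ in each $\mathcal P_k(\hat\sigma)$ under consideration, the bound becomes $n+1+\kappa$.*

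### 3.2 Comparison with Fritz John's Condition

Fix $\hat\sigma\in\mathcal K$ of trace one, with support $c$. Put

$$Y:=\{y\in\mathcal E_1\mid\operatorname{tr}y=0\},\qquad W:=Y\oplus\mathcal E_{1/2},$$

so that $\dim W=\nu(\hat\sigma)-1$. For small $w\in W$, let $\sigma(w):=\Gamma_z\tau$, where $\tau=\hat\sigma+w_1$ and $z=\frac12L(\tau)^{-1}w_{1/2}$. Then $\sigma(w)\in\hat\sigma+w+\mathcal E_0$, and every element of $\mathcal M(\hat\sigma)$ near $\hat\sigma$ is a positive multiple of some $\sigma(w)$. By (1),

$$\eta(w):=\langle e-c,\sigma(w)\rangle=\tfrac14\langle L(\tau)^{-1}w_{1/2},w_{1/2}\rangle.$$

The Hessian $B:=\nabla^2\eta(0)$ therefore vanishes on $Y$ and is positive definite on $\mathcal E_{1/2}$.

We work with the scalar function

$$\Psi(x,w):=\langle G(x),\sigma(w)\rangle,$$

and write $\nabla$ for the gradient in $(x,w)$. By (3),

$$\nabla_x\Psi=JG(x)^*\sigma(w),\qquad\|G(x)\circ\sigma(w)\|\asymp|\Psi|+\|\nabla_w\Psi\|.\tag{7}$$

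TAKKT controls only $\Psi$, whereas CAKKT also controls $\nabla_w\Psi$. The next lemma exploits this by differentiating the singular multiplier equation, as in the theory of 2-regularity [9].

**Lemma 3.3** *Let $\sigma(w^*)$ be a singular multiplier at $x^*$, and evaluate derivatives at $(x^*,w^*)$.*

(i) *If $[\Psi_{xx}\ \ \Psi_{xw}]$ has rank $n$, then AKKT and TAKKT hold at $x^*$ for every objective.*

(ii) *If $\nabla^2\Psi$ is invertible, then CAKKT holds at $x^*$ for every objective.*

*Proof* Choose $(\xi,\omega)$ with $\Psi_{xx}\xi+\Psi_{xw}\omega=\nabla F(x^*)$. Set

$$x^k=x^*+\xi/k,\qquad w^k=w^*+\omega/k,\qquad\sigma^k=k\sigma(w^k).$$

Both $\Psi$ and $\nabla\Psi$ vanish at $(x^*,w^*)$. Hence (5) holds and $\langle G(x^k),\sigma^k\rangle=k\Psi(x^k,w^k)\to0$. The rank of $\sigma(w)$ is constant, so $c(\sigma^k)\to c(\sigma(w^*))$, and (6) holds. This proves (i).

For (ii), require also that $\Psi_{wx}\xi+\Psi_{ww}\omega=0$. Then $k\nabla_w\Psi(x^k,w^k)\to0$, and (7) gives CAKKT. □

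**Theorem 3.1** *For every $p$-parameter family and almost every $Q\in\mathcal P_2$, the following statements hold for all the maps $G_\theta+Q$.*

(i) *If $p=0$, there is no singular point.*

(ii) *If $p\le1$, every singular point satisfies CAKKT for every objective.*

(iii) *Every point having a singular multiplier $\hat\sigma$ with $\nu(\hat\sigma)\ge p$ satisfies AKKT and TAKKT for every objective. If $p<\gamma$, this covers all singular points.*

*Proof* Part (i) follows from the counting rule and Lemma 3.2. For the other parts, form $\Psi$ from $T\in\mathcal P_2(\hat\sigma)$. At the origin,

$$\Psi_{xx}=\nabla^2\langle T,\hat\sigma\rangle,\qquad\Psi_{wx}=\Pi_WJT(0).$$

These two blocks and $T(0)\in\mathcal E_0$ can be prescribed independently. Indeed, $c\perp W$ and $\langle c,\hat\sigma\rangle=1$, so the equation $JT(0)^*\hat\sigma=0$ can be met by adjusting the $c$-component of $JT(0)$.

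(iii) The hypothesis of Lemma 3.3(i) fails exactly when $\Psi_{xx}d=0$ and $\Psi_{wx}d=0$ for some unit vector $d$. For fixed $d$, these are $n+\nu(\hat\sigma)-1$ independent linear conditions. Since $d$ ranges over a set of dimension $n-1$, failure has codimension at least $\nu(\hat\sigma)$ in $\mathcal P_2(\hat\sigma)$. Apply the counting rule and Lemma 3.2 to each stratum with $\nu\ge p$. The last assertion follows from (4).

(ii) At a singular point, choose a singular multiplier $\hat\sigma$ of least rank and trace one. Then $JT(0)^*$ is injective on $Y$. Otherwise, moving from $\hat\sigma$ along a kernel vector to the relative boundary of $\mathcal K\cap\mathcal E_1$ would give a singular multiplier of smaller rank. So only strata with $\dim Y\le n$ need be considered.

For these, $\det\nabla^2\Psi(0,0)$ is a nonzero polynomial on $\mathcal P_2(\hat\sigma)$. To see this, take $T(0)=e-c$, $\Psi_{xx}=-I$, and $\Psi_{wx}$ with range $Y$. The Schur complement $B+\Psi_{wx}\Psi_{xw}$ is then positive definite. Thus the hypothesis of Lemma 3.3(ii) fails only in codimension at least one, and we conclude as before. □

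### 3.3 Sharpness of the Bounds

Each bound in Theorem 3.1 is attained.

**Theorem 3.2** *Let $F(x)=-x_1$. The following properties are persistent.*

(i) *With one parameter: being a singular point at which CAKKT holds and KKT fails.*

(ii) *With two parameters: being a singular point at which CAKKT fails.*

(iii) *With $\nu(c)+1$ parameters, for any nonzero idempotent $c$ with $\dim\mathcal E_1(c)\le n$: having a singular multiplier in $\mathcal M(c)$ while both AKKT and TAKKT fail.*

*Proof* In each case we take $\hat\sigma=c/\operatorname{tr}c$ and a model family with $G_0(0)=e-c$. We also give a square system that contains the equations $\Psi=0$, $\nabla\Psi=0$ and has a regular zero at the origin. Every family close to the model then has a zero of the system close to the origin.

Write $(x^*,w^*,\theta^*)$ for the corresponding components of this zero, $G$ for the member $\theta^*$ of the perturbed family, and $\sigma^*=\sigma(w^*)$. By (7), $G(x^*)\in\mathcal E_0(\sigma^*)$. Also, $G(x^*)+\sigma^*$ is close to $e-c+\hat\sigma\in\operatorname{int}\mathcal K$. By Proposition 2.1(iii), $x^*$ is feasible, $\sigma^*$ is a singular multiplier, and

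$$\mathcal K\cap G(x^*)^\perp=\mathcal K\cap\mathcal E_1(\sigma^*).\tag{8}$$

(i) Let $c$ be primitive, so that $Y=\{0\}$ and $B$ is invertible. Take $G_\alpha(x)=(\|x\|^2+\alpha)c+e-c$. Then $\Psi=\|x\|^2+\alpha+\eta(w)$, and the system $\Psi=0$, $\nabla\Psi=0$ is regular at the origin.

For nearby families, $\nabla^2\Psi$ remains invertible, so CAKKT holds. By (8), every complementary multiplier is a multiple of $\sigma^*$, so KKT fails.

(ii) Let $c$ be primitive, write $x=(t,q)\in\mathbb R\times\mathbb R^{n-1}$, and take

$$G_{\alpha,\beta}(x)=(t^3+\|q\|^2+\alpha+\beta t)c+e-c.$$

Introduce an unknown direction $d=(1,d_q,d_w)$ in $(x,w)$-space, and consider

$$\Psi=0,\qquad\nabla\Psi=0,\qquad\nabla(\partial_d\Psi)=0.\tag{9}$$

This is a square system in $(x,w,\alpha,\beta,d_q,d_w)$. Its linearization at zero sets $\alpha$, $\beta$, $q$, $Bw$, $t$, $d_q$ and $Bd_w$ equal to zero, so it is regular.

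For a nearby family, the function $\Phi:=\partial_d\Psi+\|\nabla\Psi\|^2$ and its gradient vanish at $(x^*,w^*)$. In the model, its quadratic part is $3t^2+4\|q\|^2+\|Bw\|^2$, which is positive definite. By continuity, there is $\varepsilon>0$ such that, near $(x^*,w^*)$,

$$\Phi(x,w)\ge\varepsilon\|(x,w)-(x^*,w^*)\|^2.\tag{10}$$

Suppose that CAKKT holds, with sequences satisfying (6). Since $\nabla F\neq0$, we have $\sigma^k\ne0$ for large $k$. By (8), $c(\sigma^k)\to c(\sigma^*)$. Hence $\sigma^k=\rho_k\sigma(w^k)$ with $\rho_k>0$ and $w^k\to w^*$. By (7), $\rho_k\nabla\Psi(x^k,w^k)\to(\nabla F,0)$. Evaluating at $(x^k,w^k)$ gives the contradiction

$$0\le\rho_k\Phi=\langle\rho_k\nabla\Psi,\ d+\nabla\Psi\rangle\to-1.$$

(iii) Write $x=(t,y,q)\in\mathbb R\times Y\times\mathbb R^{n-1-\dim Y}$. Take the $\nu(c)+1$ parameters $\theta=(\alpha,\beta,b)\in\mathbb R^2\times W$, and define

$$\begin{aligned}
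g_\theta(x)&=t^3+t\|y\|^2+\|q\|^2+\alpha+\beta t+t\langle b_1,y\rangle,\\
G_\theta(x)&=g_\theta(x)c+y+tb_{1/2}+(1+t)(e-c).
\end{aligned}$$

Then $\Psi=g_\theta(x)+\langle y+tb_{1/2},w\rangle+(1+t)\eta(w)$.

Consider (9) with a direction $d=(1,d_y,d_q)$ in $x$-space only. There are $2n+2\nu(c)-1$ equations and as many unknowns. The linearization at zero is

$$\begin{gathered}
\alpha=\beta=0,\qquad w_1=0,\qquad q=0,\qquad y+Bw=0,\\
t=0,\qquad2y+b_1=0,\qquad d_q=0,\qquad b_{1/2}+Bw+d_y=0.
\end{gathered}$$

Since $y,d_y\in Y$ and $Bw,b_{1/2}\in\mathcal E_{1/2}$, its only solution is zero.

Now put $\Phi:=\partial_d\Psi+\|\nabla_x\Psi\|^2$. Its quadratic part in the model is the positive definite form

$$3t^2+\|y\|^2+\tfrac12\langle Bw,w\rangle+\|w_1\|^2+4\|q\|^2.$$

So, for nearby families, $\Phi\ge0$ near $(x^*,w^*)$. We show that

$$x^k\to x^*,\quad\sigma^k\in\mathcal K,\quad JG(x^k)^*\sigma^k\to v\quad\Longrightarrow\quad\langle v,d\rangle\ge0.$$

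Since $\langle\nabla F,d\rangle=-1$, this excludes both AKKT and TAKKT.

By (9), the element $u:=JG(x^*)d$ is orthogonal to $\mathcal T_{\sigma^*}$. It is also close to $e-c$. Proposition 2.1(iii) gives $u\in\mathcal K$ and $\mathcal K\cap u^\perp\subset\mathcal E_1(\sigma^*)$. If $\{\sigma^k\}$ has a cluster point $\sigma$, then $\langle v,d\rangle=\langle\sigma,u\rangle\ge0$.

Otherwise, we may assume that $\sigma^k/\|\sigma^k\|\to\bar\sigma$, with $JG(x^*)^*\bar\sigma=0$. Then $\bar\sigma\perp u$, so $\bar\sigma\in\mathcal E_1(\sigma^*)$. The kernel of $JG(x^*)^*$ on this space is one-dimensional in the model, hence at most one-dimensional nearby. Thus $\bar\sigma$ is a positive multiple of $\sigma^*$. By (2), for large $k$,

$$\sigma^k=\rho_k\sigma(w^k)+h^k,\qquad\rho_k>0,\quad w^k\to w^*,\quad h^k\in\mathcal K\cap\mathcal E_0(c).$$

Let $d^k:=d+\nabla_x\Psi(x^k,w^k)$, which tends to $d$. The $\mathcal E_0(c)$-component of $JG(x^k)d^k$ is close to $e-c$, so it lies in $\mathcal K$. Therefore

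$$\langle JG(x^k)^*\sigma^k,d^k\rangle=\rho_k\Phi(x^k,w^k)+\langle h^k,JG(x^k)d^k\rangle\ge0,$$

and the claim follows in the limit. □

A primitive idempotent is admissible in (iii) for every $n$. Together with (4), the two theorems give the exact thresholds.

**Corollary 3.1** *For every symmetric cone and every $n\ge1$, the property "for some objective, Fritz John's condition holds and* X *fails" has the following thresholds.*

| X | KKT | CAKKT | AKKT | TAKKT |
|---|---|---|---|---|
| Threshold | $1$ | $2$ | $\gamma$ | $\gamma$ |

## 4 The Strength of the Constraint Qualifications

We now ask when a regularity condition can hold at a singular point. Recall that $N=\dim\mathcal E$.

**Theorem 4.1** *Let $n\ge N$, and let* X *be AKKT, TAKKT or CAKKT. The property of being singular and* X*-regular is*

(i) *avoidable, by perturbations in $\mathcal P_5$, with $p\le\binom{n-N+5}{5}$ parameters;*

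(ii) *persistent with $p=\binom{n+4}{5}+N\binom{n+4}{4}$ parameters, provided that $\operatorname{rank}\mathcal E\ge2$.*

*For a fixed cone of rank at least two, its threshold is therefore $n^5/120+O(n^4)$.*

The main step shows that regularity forces a singularity to continue, to high order, along many curves.

**Lemma 4.1** *Let $n\ge N$, let the origin be singular and CAKKT-regular, and put $A:=JG(0)$. Then there are a singular multiplier $\hat\sigma$ and a real algebraic set $\mathcal Y\subset\ker A$ of dimension at least $n-N+1$ with the following property. For each $y\in\mathcal Y$ there are smooth curves $x(t)=ty+O(t^2)$ and $\sigma(t)\in\mathcal K$, defined near $t=0$, such that $\sigma(0)=\hat\sigma$ and*

$$JG(x(t))^*\sigma(t)=O(t^4),\qquad G(x(t))\circ\sigma(t)=O(t^5).\tag{11}$$

*Proof* **Step 1: first-order structure.** Put $u:=G(0)$, $\mathcal N:=\mathcal K\cap u^\perp$ and $C:=A^*\mathcal N\subset(\ker A)^\perp$. Regularity means that

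$$x^k\to0,\quad\sigma^k\in\mathcal K,\quad G(x^k)\circ\sigma^k\to0,\quad JG(x^k)^*\sigma^k\to v\quad\Longrightarrow\quad v\in C.\tag{12}$$

Taking $x^k=0$ shows that $C$ is closed. Let $\Lambda:=C\cap(-C)$. The closed convex cone $C\cap\Lambda^\perp$ is pointed, so there is $d\in\Lambda^\perp$ with

$$\langle v,d\rangle>0\quad\text{for all }v\in C\setminus\Lambda.\tag{13}$$

Choose a singular multiplier $\hat\sigma$ of maximal rank, and use its Peirce decomposition. Sums of singular multipliers are singular multipliers, so all of them lie in $\mathcal E_1$.

If $\sigma\in\mathcal N$ and $A^*\sigma\in\Lambda$, then $A^*(\sigma+\sigma')=0$ for some $\sigma'\in\mathcal N$. Since $\mathcal K\cap\mathcal E_1$ is a face, this forces $\sigma\in\mathcal E_1$. Conversely, any element of $\mathcal E_1$ can be moved into $\mathcal N$ by adding a multiple of $\hat\sigma$. Hence

$$\Lambda=A^*\mathcal E_1,\qquad A^*(\mathcal N\setminus\mathcal E_1)\subset C\setminus\Lambda.\tag{14}$$

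Let $Z:=\{z\in\mathcal E_{1/2}\mid u\circ z=0\}$, and let $Z'$ be its orthogonal complement in $\mathcal E_{1/2}$. Both spaces are invariant under $L(\tau)$ for $\tau\in\mathcal E_1$.

For $z\in Z$, formula (1) gives $\Gamma_{tz}\hat\sigma\in\mathcal N$. Dividing $A^*\Gamma_{tz}\hat\sigma$ by $|t|$ and letting $t\to0^\pm$, we obtain $\pm2A^*(\hat\sigma\circ z)\in C$. Thus $A^*Z\subset\Lambda$. Since $\dim\Lambda\le\dim\mathcal E_1-1$, it follows that

$$A(\Lambda^\perp)\subset Z'\oplus\mathcal E_0,\qquad\operatorname{rank}A\le N-1-\dim Z.\tag{15}$$

For $a\in\Lambda^\perp$, define an operator on $Z$ by $U(a)z:=2\Pi_Z((Aa)_0\circ z)$. It is self-adjoint, commutes with $L(\hat\sigma)$, and satisfies $\langle U(a)z,z\rangle=2\langle a,A^*z^2\rangle$. If $0\ne z\in Z$, then $z^2\in\mathcal N\setminus\mathcal E_1$. By (13) and (14), $U:=U(d)$ is positive definite.

**Step 2: elimination of variables.** For $\bar z\in\mathcal E_{1/2}$, define $S(x,\bar z)\in\mathcal E_1$ and $R(x,\bar z)\in\mathcal E_{1/2}$ by

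$$\langle S,\tau\rangle=\langle G(x),\Gamma_{\bar z}\tau\rangle\quad(\tau\in\mathcal E_1),\qquad R=G(x)_{1/2}+2G(x)_0\circ\bar z.$$

By (1) and (3), for $(x,\bar z,\tau)$ near $(0,0,\hat\sigma)$,

$$\nabla_{\bar z}\langle S,\tau\rangle=2\tau\circ R,\qquad\|G(x)\circ\Gamma_{\bar z}\tau\|=O(\|S\|+\|R\|).\tag{16}$$

Let $V:=\mathcal E_1\cap\ker A^*$, and let $V'$ be its orthogonal complement in $\mathcal E_1$. Then $A^*\colon V'\to\Lambda$ is an isomorphism. Write

$$x=a+l\in\Lambda^\perp\oplus\Lambda,\qquad\bar z=z+z'\in Z\oplus Z'.$$

The maps $S$ and $R$ vanish at the origin, with linear parts $(Al)_1$ and $(Ax)_{1/2}+2u\circ z'$. By the implicit function theorem, the equations $\Pi_{V'}S=0$ and $\Pi_{Z'}R=0$ determine $(l,z')$ as smooth functions of $(a,z)$. The linear part of $l$ is zero, and that of $z'$ depends only on $a$.

Substitution turns $S$ and $R$ into maps $s(a,z)\in V$ and $r(a,z)\in Z$. By (15), neither has a linear part. We denote their homogeneous Taylor terms by $s^{(j)}$ and $r^{(j)}$.

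By (1), the only quadratic term of $\langle S,\tau\rangle$ in which $z$ occurs explicitly comes from $2\langle(Aa)_{1/2}+u\circ z',\tau\circ z\rangle$. This vanishes, since it pairs $Z'$ with $Z$. So the quadratic part of $l$ does not depend on $z$, and the definition of $R$ gives

$$r^{(2)}(a,z)=r^{(2)}(a,0)+U(a)z.\tag{17}$$

For $\tau\in V$ near $\hat\sigma$, there is a unique $\tilde\tau(a,z)\in\tau+V'$ such that $\sigma_\tau:=\Gamma_{\bar z}\tilde\tau$ satisfies $\Pi_\Lambda JG(x)^*\sigma_\tau=0$. It is smooth and equals $\tau$ at the origin, so $\sigma_\tau\in\mathcal K$ nearby.

Differentiate the identity $\langle s,\tau\rangle=\langle S,\tilde\tau\rangle$. The derivatives of $l$, $z'$ and $\tilde\tau$ contribute nothing, because $JG(x)^*\sigma_\tau\perp\Lambda$, $\tilde\tau\circ r\perp Z'$ and $s\perp V'$. Hence

$$\nabla_a\langle s,\tau\rangle=JG(x)^*\sigma_\tau,\qquad\nabla_z\langle s,\tau\rangle=2\tilde\tau\circ r.\tag{18}$$

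In particular, $\partial_zs=O(\|r\|)$.

**Step 3: a test along curves.** Suppose that, along a smooth curve $(a(t),z(t))$ with $(a(0),z(0))=0$,

$$r=O(t^{j+1}),\qquad\partial_as=t^jD+O(t^{j+1}),$$

where $j\ge1$ and $D\colon\Lambda^\perp\to V$ is linear. Integration gives $s=O(t^{j+1})$, so $G(x)\circ\sigma_\tau=O(t^{j+1})$ by (16).

Apply (12) to the multipliers $|t|^{-j}\sigma_\tau$ as $t\to0^\pm$. By (18), both $D^*\tau$ and $(-1)^jD^*\tau$ lie in $C\cap\Lambda^\perp$, for all $\tau\in V$ near $\hat\sigma$. Consequently:

- (a) $D$ vanishes on $\ker A$;
- (b) $D=0$ if $j$ is odd;
- (c) $D=0$ if $\langle Dd,\hat\sigma\rangle=0$.

For (c), the linear function $\tau\mapsto\langle Dd,\tau\rangle$ is nonnegative near $\hat\sigma$ and zero at $\hat\sigma$. It therefore vanishes on $V$, and (13) gives $D^*\tau=0$.

**Step 4: terms of degree two and three.** Applying (b) with $j=1$ along lines, and using $\partial_zs=O(\|r\|)$, gives $s^{(2)}=0$. Let $\varphi:=\langle s^{(3)},\hat\sigma\rangle$. By (18), $\nabla_z\varphi=2\hat\sigma\circ r^{(2)}$.

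Take $a=\rho d+y$ with $\rho\ne0$ and $y\in\ker A$, so that $U(a)=\rho U$. By (17), the unique zero of $r^{(2)}(a,\cdot)$ is

$$\zeta(\rho,y):=-\rho^{-1}U^{-1}r^{(2)}(a,0).$$

The value of $\varphi$ there is

$$f(\rho,y):=\varphi(a,\zeta(\rho,y))=\varphi(a,0)-\rho^{-1}\big\langle L(\hat\sigma)U^{-1}r^{(2)}(a,0),\ r^{(2)}(a,0)\big\rangle.$$

Step 3 applies with $j=2$ along the line $t(a,\zeta(\rho,y))$. Since $\nabla_z\varphi=0$ at $(a,\zeta(\rho,y))$, statement (a) shows that $f$ does not depend on $y$.

In particular, the part of $f$ of degree four in $y$ vanishes. The polynomial $\varphi$ is cubic and $L(\hat\sigma)U^{-1}$ is positive definite, so $r^{(2)}(y,0)=0$ for all $y\in\ker A$. Thus $\zeta$ extends to a linear map of $(\rho,y)$, and for every $\rho$,

$$r^{(2)}(\rho d+y,z)=\rho U\big(z-\zeta(\rho,y)\big).\tag{19}$$

It follows that $f(\rho,y)=f(\rho,0)$ is a constant multiple of $\rho^3$. Write $\zeta_y:=\zeta(0,y)$. Differentiating $f$ at $\rho=0$ gives $\langle\partial_as^{(3)}(y,\zeta_y)d,\hat\sigma\rangle=0$. Statement (c), along the line $t(y,\zeta_y)$, now yields

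$$\partial_as^{(3)}(y,\zeta_y)=0\qquad(y\in\ker A).\tag{20}$$

**Step 5: construction of the curves.** Define

$$\mathcal Y:=\{y\in\ker A\mid r^{(3)}(y,\zeta_y)=0\}.$$

This cone is the zero set of an odd map into $Z$. By the Borsuk–Ulam theorem, it has a nonzero point in every subspace of $\ker A$ of dimension $\dim Z+1$. A semialgebraic cone of codimension greater than $\dim Z$ meets a generic such subspace only at zero. By (15), therefore,

$$\dim\mathcal Y\ge\dim\ker A-\dim Z\ge n-N+1.$$

For $y\in\mathcal Y$, take $a(t)=ty+t^2\rho d$ and $z(t)=t\zeta_y+t^2\omega$, with $\omega\in Z$. By (19) and the definition of $\mathcal Y$, we have $r=O(t^4)$. The coefficient of $t^4$ is affine in $\omega$, with linear part $\rho U+\partial_zr^{(3)}(y,\zeta_y)$. This operator is invertible for large $\rho$, so we can choose $\rho$ and $\omega$ with $r=O(t^5)$.

By (20), $\partial_as=O(t^3)$ along this curve. Statement (b) with $j=3$ improves this to $O(t^4)$. Then (18) and Step 3 with $j=4$ give (11) for $x=a+l$ and $\sigma=\sigma_{\hat\sigma}$. □

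*Proof of Theorem 4.1* (i) By Lemma 3.1, each regularity condition implies CAKKT-regularity, so it suffices to treat that one. Put $\kappa:=\binom{n-N+5}{5}$.

A *test* for $T\in\mathcal P_5$ is a pair of polynomial curves $(x(t),\sigma(t))$ of degree at most four that satisfies (11) with $T$ in place of $G$, and also

$$x(0)=0,\qquad JT(0)x'(0)=0,\qquad\operatorname{dist}(\sigma(t),\mathcal K)=O(t^5).$$

Being a test depends only on the 4-jet of $T$. Let $\Sigma$ be the set of $T\in\mathcal P_5$ such that every test for $T$ satisfies

$$\langle JT(x(t))^*\sigma(t),x'(0)\rangle=O(t^5).\tag{21}$$

By the Tarski–Seidenberg theorem, $\Sigma$ is semialgebraic.

Let $T$ be the 5-jet at a singular CAKKT-regular point, translated to the origin. For any test, apply (12) to the multipliers $t^{-4}\Pi_{\mathcal K}\sigma(t)$. It shows that the coefficient of $t^4$ in $JT(x(t))^*\sigma(t)$ lies in $C$, hence is orthogonal to $x'(0)$. Thus $T\in\Sigma$.

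Suppose that also $T+\Delta\in\Sigma$, where $\Delta$ is homogeneous of degree five. The curves of Lemma 4.1, truncated at degree four, are tests for both $T$ and $T+\Delta$. Subtracting the two instances of (21) gives

$$0=\langle\hat\sigma,J\Delta(y)y\rangle=5\langle\hat\sigma,\Delta(y)\rangle\qquad(y\in\mathcal Y).$$

Some coordinate projection of $\mathcal Y$ onto $\mathbb R^{n-N+1}$ has nonempty interior. The $\kappa$ monomials of degree five in those coordinates are therefore linearly independent on $\mathcal Y$. So $\Delta$ obeys at least $\kappa$ independent linear conditions, and the fiber of $\Sigma$ over the 4-jet of $T$ has codimension at least $\kappa$.

Keep only the part of $\Sigma$ lying over singular 4-jets whose fibers have codimension at least $\kappa$. This semialgebraic set contains all the 5-jets in question. Since singular 4-jets have codimension at least $n+1$, its codimension is at least $n+1+\kappa$. Lemma 3.2 proves (i).

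(ii) Take orthogonal primitive idempotents $c,c'$, write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and put

$$\bar G(x):=(t^3+t\|y\|^4)c+tc'+(1+t)(e-c-c').$$

Let $G=\bar G+\Delta$, where $\Delta$ is smooth and

$$\Delta(x)=O(\|x\|^5),\qquad\langle\Delta(x),c\rangle=O(\|x\|^6).\tag{22}$$

Then $c$ is a singular multiplier at the origin. We show that the origin is regular in all three senses.

For $\sigma\in\mathcal K$, let $\alpha=\langle\sigma,c\rangle$, $\beta=\langle\sigma,e-c\rangle$ and $\mu=(3t^2+\|y\|^4)\alpha+\beta$. From $\|\sigma\|\le\operatorname{tr}\sigma$ we get $\|\sigma-\alpha c\|^2\le2\alpha\beta+\beta^2$. Near the origin, $\|x\|^4\alpha+\beta=O(\mu)$. Hence, uniformly in $\sigma$,

$$\|J\Delta(x)^*\sigma\|=O\big(\|x\|^5\alpha+\|x\|^4(\sqrt{\alpha\beta}+\beta)\big)=O(\|x\|\mu).$$

Moreover, $J\bar G(x)^*\sigma=(\mu,\,4\alpha t\|y\|^2y)$, and the second block has norm at most $2\|y\|\mu$. Therefore

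$$JG(x)^*\sigma=\mu\big((1,0)+O(\|x\|)\big).$$

Every limit in (5) is thus a nonnegative multiple of $(1,0)=JG(0)^*c'$. Since $c'\in\mathcal K\cap G(0)^\perp$, KKT holds whenever (5) does.

Condition (22) is the vanishing of $p=\binom{n+4}{5}+N\binom{n+4}{4}$ Taylor coefficients. Use these coefficients as the parameters $\theta$ of a polynomial perturbation of $\bar G$. For a nearby family, the map sending $\theta$ to the same coefficients of $G_\theta-\bar G$ at the origin is $C^1$-close to the identity near zero. It therefore has a zero, which proves persistence. □

**Remark 4.1** Part (i) also applies to every CQ that implies one of the three regularity conditions, such as constant positive linear dependence in NLP [6]. The hypothesis $n\ge N$ cannot be dropped. The constraints $x\ge0$, $\theta-x\ge0$ in one variable have a singular point at $\theta=0$ where KKT holds for every objective, and this persists in nearby one-parameter families.

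## 5 Nonlinear Second-Order Cone Programming

Let $K_m:=\{(z_0,\bar z)\in\mathbb R\times\mathbb R^{m-1}\mid\|\bar z\|\le z_0\}$. For a product $K_{m_1}\times\dots\times K_{m_\ell}$ with all $m_j\ge2$, we have $\gamma=\min_jm_j$. For a familiar class of constraints, AKKT reduces to Fritz John's condition without any genericity assumption.

**Proposition 5.1** *Let $G(x)=(g(x),Mx+b)\in K_m$ be the only constraint, where $g$ is smooth and $[M\ \ b]$ has full column rank. Then AKKT and TAKKT are both equivalent to Fritz John's condition.*

*Proof* Only singular points $x^*$ need to be considered. Since $Mx^*+b\ne0$, a singular multiplier $\hat\sigma$ has $\mathcal E_0(\hat\sigma)=\mathbb RG(x^*)$. If $\Psi_{wx}d=0$, then $JG(x^*)d$ is orthogonal to $W$ and to $\hat\sigma$, so it lies in $\mathcal E_0(\hat\sigma)$. Thus $Md$ is a multiple of $Mx^*+b$, which forces $d=0$. Lemma 3.3(i) applies. □

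**Example 5.1** (CAKKT remains stronger in this class) Consider

$$\text{Minimize}\ \ -x\quad\text{subject to}\quad(g(x),1,x)\in K_3,\qquad g(x):=1+x^2/2+x^3.$$

Near zero, the feasible points are those with $x\ge0$. So the origin is a strict local maximizer. With the Euclidean inner product, it satisfies AKKT and TAKKT through $x^k=0$ and $\sigma^k=(\sqrt{k^2+1},-k,-1)$.

CAKKT would require $g(x^k)\sigma_2^k+x^k\sigma_0^k\to0$. Then

$$JG(x^k)^*\sigma^k=\sigma_0^k\big(3(x^k)^2+O(|x^k|^3)\big)+o(1),$$

which cannot tend to $-1$.

### 5.1 Augmented Lagrangian Method

Let $P(x):=\operatorname{dist}(G(x),\mathcal K)^2$. For products of second-order cones, [2, Theorems 5.2 and 5.3] shows that every feasible limit point $x^*$ of the safeguarded augmented Lagrangian method [2, Algorithm 5.1] satisfies AKKT. It also satisfies CAKKT if, near $x^*$,

$$P(x)\le\psi(x)\|\nabla P(x)\|,\qquad\text{where }\psi(x)\to0\text{ as }x\to x^*.\tag{23}$$

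By Theorem 3.1, the first guarantee amounts to Fritz John's condition in generic families with $p<\gamma$. The second already gives more with two parameters.

**Theorem 5.1** *Let $\mathcal K$ be a product of second-order cones and $F(x)=-x_1$. Every family in some nonempty open set of two-parameter families has a member with a Fritz John point that is never a limit point of the method. If all the cones have dimension at least three, this point satisfies AKKT and TAKKT for a dense subset of these families.*

*Proof* Use the families and points of Theorem 3.2(ii). CAKKT fails there, so the first assertion follows once (23) is verified.

Put $\xi=(x,w)-(x^*,w^*)$. Inequality (10) gives $\|\xi\|^2=O(\|\nabla\Psi\|)$, and Taylor's formula gives $2\Psi=\langle\nabla\Psi,\xi\rangle+O(\|\xi\|^3)$. Hence

$$|\Psi|=O(\|\xi\|\,\|\nabla\Psi\|).\tag{24}$$

Near $x^*$, the least eigenvalue $\lambda(x)$ of $G(x)$ is simple and the others are positive. Its idempotent is a positive multiple of $\sigma(w(x))$, where $w(x)\to w^*$. At $(x,w(x))$ we have $|\Psi|\asymp|\lambda|$ and $\|\nabla_x\Psi\|\asymp\|\nabla\lambda\|$, while (7) gives $\nabla_w\Psi=O(|\lambda|)$.

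So (24) implies $|\lambda|\le o(1)\|\nabla\lambda\|$. Since $P$ is a constant multiple of $\min\{0,\lambda\}^2$, condition (23) holds. The last assertion follows from Theorem 3.1(iii), because $2<\gamma$. □

## 6 Conclusions

The way complementarity is measured determines how often a sequential optimality condition improves on Fritz John's. With the Jordan product, the improvement is persistent in two-parameter families on every symmetric cone. With eigenvalues or the inner product, it requires exactly $\gamma$ parameters. The three regularity conditions behave alike: for a fixed cone of rank at least two, each requires $n^5/120+O(n^4)$ parameters to improve on Robinson's CQ.

We have not determined the lower-order terms of the last threshold, nor its value for $n<N$. Equality constraints and families with a prescribed structure, such as affine constraints, also remain to be studied.
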